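# The Price of Fair Model-Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair model-based clustering fits a finite mixture whose posterior must assign all sensitive groups to the clusters in the same proportions. One set of parameters then has to both fit the data and balance the clusters, and it has not been known whether this leaves any good model. We determine the worst-case price of the constraint in log-likelihood.

Let $f$ be a $K$-component Gaussian mixture with common covariance $\Sigma$ and centers in a ball of Mahalanobis radius $R$. For $M$ groups with arbitrary distributions, we prove that an exactly fair Gaussian mixture $g$ satisfies $\log g\ge\log f-\kappa$ at every point. Here $\kappa=(M-1)\log R+O_M(1)$ for large $R$, and $\kappa$ does not depend on the dimension, on $K$, or on the data. Each covariance of $g$ is $\Sigma$ plus a matrix of rank at most $M-1$. The number of components is at most the least prime power that is at least $K-M+1$, and $K$ components always suffice if $M-1$ is replaced by $M$ in the rank and in the bound.

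Among mixtures with covariances at least $\Sigma$, the value $\kappa$ is optimal up to an additive $\log M$. With isotropic noise and fewer than $M-1$ factors per component, the loss can be quadratic in $R$ in high dimension. The upper bound follows from a Helly-type theorem for exponential families, which also applies to categorical data.

## 1 Introduction

Clustering is often used to sort people into segments that are then treated differently. When the features are correlated with a sensitive attribute, the segments can reproduce that attribute even though the algorithm never reads it. Fair clustering (Chierichetti et al. 2017) prevents this by requiring each cluster to have the demographic composition of the population.

Most fair clustering algorithms choose an assignment for every training point separately. Park, Kim, Lee, and Kim (2026) proposed a different approach, Fair Model-based Clustering (FMC). It uses the posterior of a finite mixture as the assignment map and maximizes the likelihood subject to this map being fair. The resulting rule has a fixed number of parameters, applies to new data, and needs no sensitive attribute at test time.

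The difficulty is that the assignment can no longer be adjusted separately from the model. Moving one component to correct its imbalance changes the composition of all other clusters. A mixture of identical components is always fair, but it clusters nothing. Park et al. prove that the fairness of a Gaussian mixture transfers from a sub-sample to the full dataset. Their analysis does not say whether a fair mixture with high likelihood exists, or in which component family to look for one.

This paper answers both questions in the worst case. For $M$ groups and Gaussian components with a common covariance, exact fairness costs the log-likelihood of $M-1$ dimensions, whatever the ambient dimension and the number of clusters. The bound is achieved by letting each cluster stretch in $M-1$ directions of its own.

Our contributions are the following.

- **A general guarantee.** Suppose that any $M$ components of a mixture $f$ are dominated, up to a factor $\rho$, by a single member of an exponential family. Then an exactly fair mixture from that family dominates $f$ up to the same factor. It has at most as many components as the least prime power that is at least $K-M+1$ (Theorem 2).
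- **The Gaussian price.** When $f$ has a common covariance, this gives a dimension-free bound (Theorem 3). The bound is optimal up to an additive $\log M$ among mixtures whose covariances are at least that of $f$ (Theorem 5). Without this restriction, a lower bound in terms of Wilks' lambda matches it up to $O(M)$ (Theorem 6).
- **The choice of family.** For two groups in high dimension, the isotropic and diagonal families used in FMC can lose order $R^2$ per observation, where one factor per component loses only order $\log R$. For latent class models with at least $M$ categories per feature, the price is linear in the number of features (Corollary 7).
- **Sub-sample learning.** For bounded data, an approximately fair mixture with nearly the same likelihood guarantee can be found from a sub-sample whose size has no explicit dependence on the dimension or the dataset size. The search takes time exponential in $KM$ (Proposition 8).

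## 2 Review of Existing Work

There are three related lines of work.

(1) *Fair clustering with free assignments.* Fairlet methods (Chierichetti et al. 2017; Backurs et al. 2019), linear programming methods (Bera et al. 2019; Cheng et al. 2026), and in-processing methods (Ziko et al. 2021; Kim et al. 2025) may send a point to any center. The Bayesian mixture of Lee, Kim, and Kim (2025) ties labels together by a matching between groups. Ryzhov, Carlsson, and Zhu (2025) characterize the optimal group-blind fair partition for given facilities, and their rule depends on the function $x\mapsto\Pr(S=s\mid X=x)$. None of these requires the assignment to be the posterior of the fitted model. To our knowledge, no dimension-free likelihood guarantee was previously available under that requirement.

(2) *Linear removal of group information.* Fair PCA (Kleindessner et al. 2023) and linear concept erasure (Belrose et al. 2023) discard at most $M-1$ directions to equalize group means. The same count appears here for a stronger conclusion, independence of the cluster label and the group. Our directions differ from cluster to cluster.

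(3) *Topological fair division.* Soberón (2012) and Karasev, Hubard, and Aronov (2014) split $d$ measures in $\mathbb R^d$ equally by convex cells, without a guarantee on clustering quality. Our method is closest to necklace splitting (Alon 1987) with few pieces per recipient (Jojić, Panina, and Živaljević 2021). That such arguments tolerate non-additive valuations was used by Simmons and Su (2003), Hollender et al. (2025), and Dupré la Tour and Fujii (2025). We take the configuration-space method from this literature. Our contribution is to turn a division of the *components* of $f$ into a mixture that dominates $f$, continuously and without loss, and to prove matching lower bounds.

## 3 Finite Mixture Models

We consider components from an exponential family, with positive densities $f(x;\theta)=\exp(\theta^\top T(x)-A(\theta))$ and $\theta$ in a convex set. Two examples are the Gaussians with unrestricted covariance and the products of categorical distributions with positive probabilities.

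### Assignment Map and Fairness Constraint

The assignment map of a mixture $g=\sum_k\pi'_kg_k$ is its posterior,
$$\psi_k(x)=\pi'_kg_k(x)/g(x).$$
The hard assignment is $\psi_{hard}(x)=\arg\max_k\psi_k(x)$.

Let $P_1,\dots,P_M$, with $M\ge2$, be the distributions of the sensitive groups, and write $P_s\psi=\int\psi\,dP_s$. They are arbitrary unless stated otherwise. For a dataset $\mathcal D=\{x_1,\dots,x_N\}$, they are the empirical distributions of the groups. The additive gap is
$$\Delta_+(g)=\max_{s,s'}\sum_k|P_s\psi_k-P_{s'}\psi_k|.$$
We call $g$ **fair** if $\Delta_+(g)=0$. This is equivalent to the constraint $\Delta=0$ of Park et al., so a fair mixture is feasible for their problem at every fairness level.

Throughout, $f=\sum_{j=1}^K\pi_jf_j$ with $K\ge2$ is a reference mixture, such as an unconstrained fit. With $\ell(g\mid\mathcal D)=\sum_i\log g(x_i)$, the **loss** of $g$ on $\mathcal D$ is
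$$\big(\ell(f\mid\mathcal D)-\ell(g\mid\mathcal D)\big)/N.$$

## 4 The Price of a Fair Finite Mixture Model

All proofs are in the Appendix.

### A Helly-Type Theorem

**Definition 1.** The mixture $f$ is *$(b,\rho)$-coverable* if, for each $J\subseteq[K]$ with $|J|\le b$, some density $c_J$ in the family satisfies $f_j\le\rho\,c_J$ everywhere for all $j\in J$. The cover $c_\emptyset$ is any fixed member of the family.

This condition involves only $b$ components at a time and does not mention the groups.

**Theorem 2.** *Let $f$ be $(b,\rho)$-coverable, and let $p\ge2$ be a prime power with*
$$pb-K\ge(p-1)(M-1).\tag{1}$$
*For any $P_1,\dots,P_M$, there is a fair mixture $g$ of at most $p$ members of the family such that*
$$g(x)\ge f(x)/\rho\quad\text{for every }x.$$
*If $pb-K\ge(p-1)M$, one can also require $P_s\psi_k=1/p$ for all $s\in[M]$ and $k\in[p]$.*

Condition (1) is a count of parameters. Each of $p$ clusters takes a share of at most $b$ components of $f$, which gives $pb$ parameters. Requiring every component to be taken removes $K$ of them, and fairness imposes $(p-1)(M-1)$ equations. The theorem says that whenever this count is favorable, the equations have a solution.

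Two choices always satisfy (1).

- **(a)** $b=M$, and $p$ is the least prime power that is at least $\max\{2,K-M+1\}$.
- **(b)** $b=M+1$, and $p$ is the largest power of two not exceeding $K$.

In (a), we always have $p<2K$, and $p\le(1+o(1))K$ by the prime number theorem. Moreover, $p\le K$ whenever $[K-M+1,K]$ contains a prime power, which holds for every $2\le K\le14$. In (b), $p\le K$ always.

### Gaussian Mixtures

For $R>0$ and an integer $r\ge1$, define
$$\kappa_r(R)=\min_{\lambda>0}\Big\{\frac r2\log(1+\lambda)+\frac{R^2}{2\lambda}\Big\}.$$
The minimizer satisfies $r\lambda^2=R^2(1+\lambda)$, so it is at least $R^2/r$. This fact and the trial value $\lambda=R^2/r$ give
$$\frac r2\log\Big(1+\frac{R^2}r\Big)\le\kappa_r(R)\le\frac r2\log\Big(1+\frac{R^2}r\Big)+\frac r2.\tag{2}$$

**Theorem 3.** *Let $f=\sum_{j=1}^K\pi_j\mathcal N(\mu_j,\Sigma)$ on $\mathbb R^d$, where $\|\Sigma^{-1/2}(\mu_j-\mu_0)\|\le R$ for some $\mu_0$ and all $j$. Let the prime power $p$ and $b=r+1$ satisfy (1). In particular, we may take $r=M-1$ with $p$ as in (a), or $r=M$ with $p\le K$ as in (b).*

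*For any $P_1,\dots,P_M$, there is a fair Gaussian mixture $g$ with at most $p$ components and covariances $\Sigma+\Lambda_k\Lambda_k^\top$, $\Lambda_k\in\mathbb R^{d\times r}$, such that*
$$\log g(x)\ge\log f(x)-\kappa_r(R)\quad\text{for every }x\in\mathbb R^d.$$

We call the columns of $\Lambda_k$ *factors*. For isotropic $\Sigma$, the mixture $g$ is a mixture of probabilistic principal component analyzers (Tipping and Bishop 1999).

It follows that on every dataset, the FMC objective over this class has optimal value at least $\ell(f\mid\mathcal D)-N\kappa_r(R)$. Since the bound is pointwise, it also holds for each group, each individual, and any test distribution.

If the components of $f$ have different covariances $\Sigma_j\preceq\Sigma$, then $f_j\le(\det\Sigma/\det\Sigma_j)^{1/2}\mathcal N(\mu_j,\Sigma)$. The bound then holds with the extra term $\frac12\max_j\log(\det\Sigma/\det\Sigma_j)$, which may grow with $d$.

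The hard assignment can also be made exactly fair.

**Corollary 4.** *In the setting of Theorem 3, suppose that each $P_s$ has a Lebesgue density. There is a mixture $g$ of the same form such that $P_s(\psi_{hard}=k)$ is independent of $s$ for every $k$, and $\log g\ge\log f-\kappa_r(R)-\log p$ everywhere.*

### Lower Bounds

On a finite dataset, collapsing components can make the likelihood unbounded. The first lower bound therefore uses a variance floor, which the mixtures of Theorem 3 satisfy.

**Theorem 5.** *Let $r=M-1\le d$. Let $\mu_1,\dots,\mu_M\in\mathbb R^d$ be the vertices of a regular simplex centered at $0$ with $\|\mu_s\|=R$, and let $f=\frac1M\sum_s\mathcal N(\mu_s,I)$. The following hold for mixtures with any finite number of components.*

*(i) There is a dataset on which every fair Gaussian mixture with all covariances $\succeq I$ has loss at least $\kappa_r(R)-\log M$.*

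*(ii) If also $d\ge R^2/r$, there is a dataset on which every fair Gaussian mixture with covariances $\sigma_k^2I+\Lambda_k\Lambda_k^\top$, where $\sigma_k\ge1$ and $\operatorname{rank}\Lambda_k\le M-2$, has loss at least $R^2/(2r)-\log M$.*

Theorems 3 and 5(i) place the worst-case price, under the variance floor, in the interval
$$[\,\kappa_{M-1}(R)-\log M,\ \kappa_{M-1}(R)\,].$$
Part (ii) shows that $M-1$ factors are needed. For example, with two groups and $R=10$, one factor per component loses at most $2.81$ nats per observation on every dataset. Isotropic components can be forced to lose more than $49$ nats once $d\ge100$.

The next bound needs no variance floor and also applies to much weaker fairness requirements.

**Theorem 6.** *Let $S$ take each value in $[M]$ with positive probability, and let $X\in\mathbb R^d$ have a density and finite second moments. Let $P$ be the law of $X$, and $P_s$ its law given $S=s$. Write $\Sigma_T=\operatorname{Cov}(X)$ and $\Sigma_W=\mathbb E\operatorname{Cov}(X\mid S)$.*

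*If $g$ is a finite Gaussian mixture with $P_s\psi_k\ge\beta\,P\psi_k$ for all $s,k$ and some $\beta\in(0,1]$, then*
$$\mathrm{KL}(P\,\|\,g)\ge\frac12\log\frac{\det\Sigma_T}{\det\Sigma_W}-H(S)-\frac{M-1}2\log\frac1\beta,$$
*where $H$ is Shannon entropy. If $g$ is fair and has diagonal covariances, then*
$$\mathrm{KL}(P\,\|\,g)\ge\frac12\sum_{i=1}^d\log\frac{(\Sigma_T)_{ii}}{(\Sigma_W)_{ii}}-H(S).$$

The ratio $\det\Sigma_W/\det\Sigma_T$ is Wilks' lambda (Wilks 1932), and exact fairness corresponds to $\beta=1$.

Take $P=f$ from Theorem 5, with $P_s=\mathcal N(\mu_s,I)$ and $r=M-1$. Every fair Gaussian mixture then has divergence at least $\frac r2\log(1+R^2/r)-\log M$. By (2), this matches Theorem 3 up to $r/2+\log M$ in a correctly specified model. Relaxing fairness to any fixed $\beta$ leaves the leading term $r\log R$ unchanged.

For two equally likely groups $\mathcal N(\pm R\mathbf 1/\sqrt d,I)$, every fair diagonal mixture has divergence at least $\frac d2\log(1+R^2/d)-\log2$. This tends to $R^2/2-\log2$ as $d\to\infty$.

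### Categorical Data

**Corollary 7.** *Let $f$ be a latent class model, that is, a mixture of product distributions with positive probabilities, on $d$ features with $l_1,\dots,l_d$ categories. With $p$ as in (a), some fair latent class model $g$ with at most $p$ classes satisfies*
$$\log g\ge\log f-\sum_{i=1}^d\log\min\{M,l_i\}.$$
*If every $l_i\ge M$, there is a dataset on which every fair latent class model falls at least $(d-1)\log M$ per observation below the supremum of the log-likelihood over $M$-class models.*

### Sub-Sample Learning

The proof of Theorem 2 finds $g$ in an explicit family. Let
$$Y=\Big\{v\in[0,1]^{p\times K}:\ \max_kv_{kj}=1\text{ for each }j,\ \text{each row has at most }b\text{ nonzero entries}\Big\}.$$
The entry $v_{kj}$ is the claim of cluster $k$ on component $j$. For $v\in Y$, define the shares, weights, and level sets
$$u_{kj}=\frac{(v_{kj}-\frac12)_+}{\sum_l(v_{lj}-\frac12)_+},\qquad a_k=\sum_j\pi_ju_{kj},\qquad J_k(t)=\{j:v_{kj}>t\}.$$
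For $\eta\ge0$, put
$$G_k(x)=\exp\Big(2\int_0^{1/2}\log c_{J_k(t)}(x)\,dt\Big),\qquad h_k=\Big(a_k+\frac\eta p\Big)G_k,\qquad g_{v,\eta}=\frac{\sum_kh_k}{\int\sum_kh_k}.\tag{3}$$
Averaging over level sets is the device behind the Lovász extension (Lovász 1983). Every mixture in (3) turns out to satisfy the likelihood guarantee, so a search needs to test only fairness.

> **Algorithm 1: Fair correction of a fitted mixture**
>
> **Input:** $f$, its covers $c_J$, a prime power $p$, and parameters $\varepsilon,L,n$.
>
> 1. Draw $n$ points independently from each $P_s$.
> 2. For each $v\in Y$ whose entries are multiples of $1/L$, evaluate $\Delta_+(g_{v,\varepsilon})$ on the sub-sample.
> 3. Return a mixture with the smallest value.

**Proposition 8.** *Let $f$ be $(b,\rho)$-coverable and let the prime power $p$ satisfy (1). Suppose $|\log c_J-\log c_{J'}|\le B$ on the supports of the groups for all $J,J'$. For $\varepsilon,\delta\in(0,1)$, take*
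$$L=\Big\lceil\frac6\varepsilon\Big(2bB+\frac{3p^2}\varepsilon\Big)\Big\rceil,\qquad n\ge\frac{72}{\varepsilon^2}\Big(pb\log\big(K(L+1)\big)+p\log2+\log\frac M\delta\Big).$$
*Algorithm 1 examines at most $(K(L+1))^{pb}$ mixtures. Its output always satisfies $g\ge f/((1+\varepsilon)\rho)$, and satisfies $\Delta_+(g)\le\varepsilon$ with probability at least $1-\delta$.*

With choice (a), $n$ is of order $KM/\varepsilon^2$ up to logarithms. In the setting of Theorem 3, one can take $B=\kappa_r(R)+(R+x_{\max})^2/2$. Here $x_{\max}$ bounds the norm of the whitened, centered data after projection onto the span of the whitened, centered means. The reference $f$ may be fitted to the full dataset without sensitive attributes.

## 5 Discussion

We have shown that tying fair assignments to the posterior has a precise worst-case price: roughly the cost of covering $M$ components by one. For Gaussian mixtures with a common covariance, this price is dimension-free when each component has $M-1$ factors. This suggests running FMC with low-rank-plus-isotropic covariances.

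The guarantee concerns likelihood and not the $K$-means cost. A fair cluster may have to join distant components, as the examples behind Theorem 5 show.

Two questions remain open. We do not know whether $K$ components with $M-1$ factors suffice when $[K-M+1,K]$ contains no prime power; the first such case is $K=15$, $M=2$. We also do not know whether the guarantee can be achieved in time polynomial in $K$, even for two groups.

# Appendix

## A Proof of Theorem 2

### Auxiliary Lemmas

Write $p=q^\nu$ with $q$ prime, and let $\mathcal G=(\mathbb Z/q)^\nu$. All cohomology has coefficients in $\mathbb F_q$.

**Lemma 9** (Volovikov 1996; see Jojić et al. 2021, Theorem 2.4). *Let $\mathcal G$ act on a nonempty compact polyhedron $X$, and linearly on a real vector space $W$ of dimension $m\ge1$ with no nonzero fixed vector. If $\tilde H^i(X)=0$ for all $i<m$, then every continuous equivariant map $X\to W$ has a zero.*

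The cited statement assumes that $X$ has no fixed point. If $X$ has one, equivariance makes it a zero.

For $b=1$, the space $Y$ is homeomorphic to the deleted product of a simplex, whose connectivity was determined by Bárány, Shlosman, and Szűcs (1981). We give a direct proof of the statement needed for general $b$.

**Lemma 10.** *For $i<pb-K$, the group $H^i(Y)$ is isomorphic to the $i$-th cohomology group of a point.*

*Proof.* For disjoint $A,F\subseteq[K]$, let $Y(A,F)$ be the space of nonnegative matrices with $p$ rows and columns indexed by $A\cup F$ such that

- each row has at most $b$ nonzero entries, and
- each column in $A$ has maximum $1$.

These spaces are locally compact polyhedra. We have $Y=Y([K],\emptyset)$, and $Y(\emptyset,\emptyset)$ is a point. Write $H_c$ for cohomology with compact supports.

Suppose $F\ne\emptyset$. Then $Y(\emptyset,F)=C^p$, where $C$ is the set of vectors in $[0,\infty)^F$ with at most $b$ nonzero entries. The one-point compactification of $C$ is the suspension of the $(b-1)$-skeleton of the simplex on $F$. That skeleton has no reduced cohomology outside degree $b-1$, so $H_c^i(C)=0$ for $i\ne b$. The Künneth formula gives
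$$H^i_c(Y(\emptyset,F))=0\qquad\text{for }F\ne\emptyset\text{ and }i<pb.\tag{4}$$

We prove by induction on $|A|$, for all $F$ simultaneously, that
$$H_c^i(Y(A,F))\cong H_c^i(Y(\emptyset,F))\qquad\text{for }i<pb-|A|.\tag{5}$$
The case $A=\emptyset$ is trivial. Let $j\notin A\cup F$, and put $A'=A\cup\{j\}$ and $E=Y(A,F\cup\{j\})$.

The matrices in $E$ whose column $j$ vanishes form a closed copy of $Y(A,F)$. Dividing column $j$ by its maximum identifies the complement with $Y(A',F)\times(0,\infty)$. This gives the exact sequence
$$H_c^i(E)\to H_c^i(Y(A,F))\to H_c^{i+1}\big(Y(A',F)\times(0,\infty)\big)\to H_c^{i+1}(E).$$
The third term is isomorphic to $H_c^i(Y(A',F))$. If $i<pb-|A'|$, then $i+1<pb-|A|$, so both outer terms vanish by the induction hypothesis and (4). Hence $H^i_c(Y(A',F))\cong H^i_c(Y(A,F))$, which proves (5) for $A'$.

Finally, take $A=[K]$ and $F=\emptyset$. Since $Y$ is compact, $H_c^i(Y)=H^i(Y)$. ∎

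### Main Proof

Fix the covers $c_J$ and any $\eta\ge0$. We show that every $g_{v,\eta}$ in (3) is a mixture that dominates a multiple of $f$, and that one of them is fair.

**Step 1: $g_{v,\eta}$ is a mixture from the family.** Each column of $v$ contains a $1$, so the denominator of $u_{kj}$ is at least $1/2$. Thus $\sum_ku_{kj}=1$ and $\sum_ka_k=1$.

Each set $J_k(t)$, $t\ge0$, has at most $b$ elements, so $G_k$ is a weighted geometric mean of finitely many covers. It is therefore a positive multiple of the member of the family whose natural parameter is the corresponding convex combination. The AM–GM inequality gives $\int G_k\le1$. Hence $\int\sum_kh_k\le1+\eta$.

**Step 2: Domination.** If $u_{kj}>0$, then $v_{kj}>1/2$, so $j\in J_k(t)$ for all $t\in[0,1/2]$. Every cover in the geometric mean $G_k$ is then at least $f_j/\rho$, and so is $G_k$. Consequently,
$$\sum_kh_k\ge\sum_j\pi_j\sum_ku_{kj}G_k\ge\frac f\rho,\qquad\text{and so}\qquad g_{v,\eta}\ge\frac f{(1+\eta)\rho}.\tag{6}$$

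**Step 3: Continuity.** The weights $a_k$ are continuous in $v$. For $v,v'\in Y$, the corresponding level sets $J_k(t)$ differ only for $t$ in a set of measure at most $\sum_j|v_{kj}-v'_{kj}|$. There are finitely many covers, all positive, so $G_k(x)$ is continuous in $v$ for each $x$.

The posterior of $g_{v,\eta}$ is $\psi_k=h_k/\sum_lh_l$, and its denominator is positive. By bounded convergence, $P_s\psi_k$ is continuous in $v$.

**Step 4: Fairness.** Identify $[p]$ with $\mathcal G$, acting on itself by translation. Then $\mathcal G$ permutes the rows of matrices in $Y$, and it acts on
$$W=\Big\{z\in\mathbb R^{[M-1]\times[p]}:\sum_kz_{sk}=0\text{ for each }s\Big\}$$
by permuting the index $k$. The action on $[p]$ is transitive, so $W$ has no nonzero fixed vector. Its dimension is $(p-1)(M-1)$.

Permuting the rows of $v$ permutes the functions $h_k$ in the same way. Therefore
$$\Phi:Y\to W,\qquad\Phi(v)=(P_s\psi_k-P_M\psi_k)_{s,k},$$
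is continuous and equivariant. By (1) and Lemma 10, $Y$ is nonempty and $\tilde H^i(Y)=0$ for $i<\dim W$. Lemma 9 gives a zero $v$ of $\Phi$, and the mixture $g_{v,\eta}$ is fair. Taking $\eta=0$ in (6) proves the first claim.

For equal cluster sizes, apply the same argument to $(P_s\psi_k-1/p)_{s\in[M],k\in[p]}$, whose target has dimension $(p-1)M$. ∎

## B Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** An invertible affine change of variables preserves posteriors and density ratios, so we may assume $\Sigma=I$ and $\mu_0=0$. Let $\lambda$ attain $\kappa_r(R)$.

For nonempty $J$ with $|J|\le r+1$, consider the affine hull of $\{\mu_j:j\in J\}$. Let $V_J$ be its direction space, $\Pi_J$ the orthogonal projection onto $V_J$, and $m_J$ its point nearest the origin. Then $\dim V_J\le r$. For $j\in J$, Pythagoras' theorem gives $\|m_J\|^2+\|\mu_j-m_J\|^2=\|\mu_j\|^2\le R^2$. Define
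$$c_J=\mathcal N(m_J,I+\lambda\Pi_J).$$
For the empty set, use $m_\emptyset=0$ and $V_\emptyset=\{0\}$.

Fix $j\in J$, and put $w=\mu_j-m_J\in V_J$ and $z=\Pi_J(x-m_J)$. The terms orthogonal to $V_J$ cancel in the density ratio, leaving
$$\log\frac{f_j(x)}{c_J(x)}=\frac{\dim V_J}2\log(1+\lambda)+\frac{\|z\|^2}{2(1+\lambda)}-\frac{\|z-w\|^2}2.$$
The last two terms are maximized at $z=(1+1/\lambda)w$, where their sum is $\|w\|^2/(2\lambda)$. So $f$ is $(r+1,e^{\kappa_r(R)})$-coverable, and Theorem 2 applies to the Gaussian family.

It remains to check the covariances. The precision matrix of the component proportional to $G_k$ is
$$I-\frac{2\lambda}{1+\lambda}\int_0^{1/2}\Pi_{J_k(t)}\,dt.$$
Every $V_{J_k(t)}$ lies in $V_{J_k(0)}$. The subtracted matrix is therefore positive semidefinite, with rank at most $r$ and norm less than $1$. The inverse of the precision matrix thus has the form $I+\Lambda_k\Lambda_k^\top$ with $\Lambda_k\in\mathbb R^{d\times r}$. ∎

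**Proof of Corollary 4.** Take $\eta=0$. For each positive integer $\gamma$, Steps 3 and 4 of Appendix A apply equally to the rule $\psi_k^{(\gamma)}=h_k^\gamma/\sum_lh_l^\gamma$. They give $v_\gamma\in Y$ at which $P_s\psi_k^{(\gamma)}$ is independent of $s$ for all $k$. By compactness, pass to a subsequence with $v_\gamma\to v$.

At $v$, group the nonzero functions $h_k$ into classes of identical functions. The log-ratio of functions from different classes is a nonzero polynomial. Hence, for Lebesgue-almost every $x$, exactly one class attains $\max_kh_k(x)$.

At such an $x$, the sum of $\psi_k^{(\gamma)}(x)$ over that class, evaluated at $v_\gamma$, tends to $1$. By bounded convergence, the $P_s$-probability that a given class attains the maximum is independent of $s$.

Keep one function from each class and normalize their sum to obtain $g$. Its hard assignment is the partition just described. The normalizing constant is at most $1$, so (6) gives
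$$g\ge\max_kh_k\ge\frac1p\sum_kh_k\ge\frac{e^{-\kappa_r(R)}}p\,f.\qquad∎$$

## C Proofs of Theorem 5 and Corollary 7

**Lemma 11.** *Suppose group $s$ consists of a single point $x_s$, for each $s\in[M]$. If $g=\sum_k\pi'_kg_k$ is fair, then one component satisfies $g_k(x_s)\ge g(x_s)$ for all $s$.*

*Proof.* Discard components of weight zero. Fairness means that $\psi_k(x_s)=\alpha_k$ does not depend on $s$. Since $\sum_k\alpha_k=\sum_k\pi'_k=1$, some $k$ has $\alpha_k\ge\pi'_k$. For this $k$, we have $g_k(x_s)/g(x_s)=\alpha_k/\pi'_k\ge1$. ∎

On such a dataset, it therefore suffices to bound the likelihood of a single component.

**Proof of Theorem 5.** Let $V$ be the $r$-dimensional span of the $\mu_s$, and $\Pi$ the orthogonal projection onto $V$. Regularity of the simplex gives $\frac1M\sum_s\mu_s\mu_s^\top=(R^2/r)\Pi$.

(i) Let $\lambda$ attain $\kappa_r(R)$, so that $r\lambda^2=R^2(1+\lambda)$. Take $x_s=(1+1/\lambda)\mu_s$. These points have mean $0$ and covariance $(1+\lambda)\Pi$.

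Write a Gaussian density $g_k$ with covariance $\succeq I$ as its marginal on $V$ times its conditional density on $V^\perp$. The conditional covariance is also $\succeq I$, so the second factor is at most $(2\pi)^{-(d-r)/2}$. The average logarithm of the first factor is maximized by matching moments. Hence
$$\frac1M\sum_s\log g_k(x_s)\le-\frac d2\log2\pi-\frac r2\log(1+\lambda)-\frac r2.$$
Keeping only component $s$ of $f$ gives
$$\log f(x_s)\ge-\log M-\frac d2\log2\pi-\frac{R^2}{2\lambda^2}.$$
Subtract the first bound from the second and use $r-R^2/\lambda^2=R^2/\lambda$. By Lemma 11, the loss is at least $\kappa_r(R)-\log M$.

(ii) Take $x_s=\mu_s$, and let $g_k$ have covariance $\Gamma=\sigma^2I+\Lambda\Lambda^\top$ with $\sigma\ge1$ and $\operatorname{rank}\Lambda<r$. Some unit vector $e\in V$ satisfies $\Lambda^\top e=0$. Then $\Gamma^{-1}\succeq ee^\top/\sigma^2$ and $\det\Gamma\ge\sigma^{2d}$. The points $e^\top x_s$ have variance $R^2/r$, so
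$$\frac1M\sum_s\log g_k(x_s)\le-\frac d2\log2\pi-\frac d2\log\sigma^2-\frac{R^2}{2r\sigma^2}.$$
Since $d\ge R^2/r$, the right side is maximized over $\sigma\ge1$ at $\sigma=1$. Also $\log f(x_s)\ge-\log M-\frac d2\log2\pi$. Lemma 11 completes the proof. ∎

**Proof of Corollary 7.** Let $\phi_{j,i}(y)$ be the probability of category $y$ of feature $i$ under $f_j$. For nonempty $J$ with $|J|\le M$, let $c_J$ be the product distribution whose $i$-th marginal is proportional to $\max_{j\in J}\phi_{j,i}(y)$. The normalizing constant of this marginal is at most $\min\{M,l_i\}$. So $f$ is $(M,\prod_i\min\{M,l_i\})$-coverable, and Theorem 2 gives the upper bound.

For the lower bound, let group $s$ be the single point $x_s=(s,\dots,s)$. By Jensen's inequality in each coordinate, every product distribution has average log-likelihood at most $-d\log M$. By Lemma 11, so does every fair mixture. Unconstrained $M$-class models approach $-\log M$ by concentrating class $s$ at $x_s$. ∎

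## D Proof of Theorem 6

Write $g=\sum_k\pi'_kg_k$ with all weights positive. Given $(X,S)$, draw a label $Z$ with probabilities $\psi_k(X)$. Let $\alpha_k=\Pr(Z=k)>0$, and let $Q_k$ be the law of $X$ given $Z=k$. A subscript $k$ on a moment or an entropy denotes conditioning on $Z=k$.

**Step 1: Decomposition.** Compare the joint law of $(X,Z)$ with the joint density $\pi'_kg_k(x)=g(x)\psi_k(x)$. Both have the same conditional law of $Z$ given $X$. The chain rule, applied in both orders, gives
$$\mathrm{KL}(P\,\|\,g)=\mathrm{KL}(\alpha\,\|\,\pi')+\sum_k\alpha_k\mathrm{KL}(Q_k\,\|\,g_k)\ge\sum_k\alpha_k\mathrm{KL}(Q_k\,\|\,g_k).\tag{7}$$

**Step 2: One cluster.** Let $T_k=\operatorname{Cov}_k(X)$ and $W_k=\mathbb E_k\operatorname{Cov}_k(X\mid S)$. Both are positive definite, because $X$ has a density given $S$ and $Z$. Since $g_k$ is Gaussian,
$$-\mathbb E_k\log g_k(X)\ge\tfrac12\log\det(2\pi eT_k).$$
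Let $\mathsf h$ denote differential entropy. The Gaussian maximum-entropy bound and concavity of $\log\det$ give
$$\mathsf h_k(X)\le H_k(S)+\mathsf h_k(X\mid S)\le H_k(S)+\tfrac12\log\det(2\pi eW_k).$$
Subtracting,
$$\mathrm{KL}(Q_k\,\|\,g_k)\ge\frac12\log\frac{\det T_k}{\det W_k}-H_k(S).\tag{8}$$

**Step 3: Exchanging the roles of $X$ and $S$.** Let $U=(\mathbb I(S=s))_{s<M}\in\mathbb R^{M-1}$. Let $C=\operatorname{Cov}(U)$, and let $D$ be the residual covariance of the best affine prediction of $U$ from $X$. Define $C_k$ and $D_k$ in the same way given $Z=k$.

The balance assumption says that $\Pr(S=s\mid Z=k)\ge\beta\Pr(S=s)$. The variance of a random variable is its least mean squared distance to a constant, so this implies $C_k\succeq\beta C\succ0$.

Every function of $S$ is affine in $U$. Hence $W_k$ is the residual covariance of the best affine prediction of $X$ from $U$, given $Z=k$. Computing $\det\operatorname{Cov}_k(X,U)$ by its two Schur complements gives $\det T_k\det D_k=\det C_k\det W_k$. The same identity holds without conditioning. Thus
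$$\frac{\det T_k}{\det W_k}=\frac{\det C_k}{\det D_k},\qquad\frac{\det\Sigma_T}{\det\Sigma_W}=\frac{\det C}{\det D}.$$

The best global affine predictor of $U$ is a candidate predictor in each cluster, so $\sum_k\alpha_kD_k\preceq D$. Concavity of $\log\det$ now yields
$$\sum_k\alpha_k\log\frac{\det T_k}{\det W_k}\ge(M-1)\log\beta+\log\frac{\det\Sigma_T}{\det\Sigma_W}.\tag{9}$$
Combining (7), (8), and (9) with $\sum_k\alpha_kH_k(S)\le H(S)$ proves the first claim.

**Step 4: Diagonal components.** If $g_k$ has diagonal covariance, then $-\mathbb E_k\log g_k(X)\ge\frac12\sum_i\log(2\pi e(T_k)_{ii})$. Hadamard's inequality gives $\det W_k\le\prod_i(W_k)_{ii}$. In place of (8), we obtain
$$\mathrm{KL}(Q_k\,\|\,g_k)\ge\frac12\sum_i\log\frac{(T_k)_{ii}}{(W_k)_{ii}}-H_k(S).$$
Step 3 uses only the joint law of $(X,S,Z)$, so (9) also holds with $X$ replaced by any one coordinate $X_i$. Apply it with $\beta=1$, sum over $i$, and use (7). ∎

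## E Proof of Proposition 8

The density bound is (6) with $\eta=\varepsilon$. Let $Y_L$ be the grid searched by the algorithm. Each row of a grid point is specified by $b$ pairs of a column and a value, so $|Y_L|\le(K(L+1))^{pb}$.

**Step 1: The grid contains a nearly fair mixture.** Appendix A gives $v\in Y$ for which $g_{v,\varepsilon}$ is fair. Round each entry down to a multiple of $1/L$, obtaining $v'$. Zeros and ones are preserved, so $v'\in Y_L$. Primes denote quantities computed at $v'$.

The level sets $J_k(t)$ and $J'_k(t)$ differ on a set of $t$ of measure at most $b/L$. Hence $|\log G_k-\log G'_k|\le2bB/L$ on the supports of the groups.

The numerator of $u_{kj}$ changes by at most $1/L$. Its denominator changes by at most $p/L$ and stays at least $1/2$. Hence $|u_{kj}-u'_{kj}|\le2(p+1)/L\le3p/L$, and $|a_k-a'_k|\le3p/L$. Since $a_k+\varepsilon/p$ and $a'_k+\varepsilon/p$ are both at least $\varepsilon/p$,
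$$|\log h_k-\log h'_k|\le\frac1L\Big(2bB+\frac{3p^2}\varepsilon\Big)\le\frac\varepsilon6.$$

The derivative of the softmax map in a direction $\xi$ has $\ell_1$ norm $\sum_k\psi_k|\xi_k-\sum_l\psi_l\xi_l|\le\|\xi\|_\infty$. Therefore $\sum_k|\psi_k-\psi'_k|\le\varepsilon/6$ on the supports, and $\Delta_+(g_{v',\varepsilon})\le\varepsilon/3$.

**Step 2: Uniform estimation.** Let $\hat P_s$ be the empirical distribution of the sub-sample from group $s$. Fix a grid point, a group, and signs $\sigma\in\{\pm1\}^p$. The function $\sum_k\sigma_k\psi_k$ takes values in $[-1,1]$, so Hoeffding's inequality gives
$$\Pr\Big((\hat P_s-P_s)\sum_k\sigma_k\psi_k>\frac\varepsilon6\Big)\le e^{-n\varepsilon^2/72}.$$
Take a union bound over the $M2^p|Y_L|$ choices. With probability at least $1-\delta$, we have $\sum_k|\hat P_s\psi_k-P_s\psi_k|\le\varepsilon/6$ for all groups and grid points.

On this event, the empirical and true gaps differ by at most $\varepsilon/3$ throughout the grid. By Step 1, the output has empirical gap at most $2\varepsilon/3$, and hence true gap at most $\varepsilon$. ∎

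**The value of $B$ for Gaussian covers.** Use the coordinates of Appendix B, and let $x^\perp$ be the part of $x$ orthogonal to the span of the $\mu_j$. All $m_J$ and $V_J$ lie in that span, and $\|m_J\|\le R$. Hence, for every $J$ and every $x$ in the supports,
$$0\le-\log c_J(x)-\frac d2\log2\pi-\frac{\|x^\perp\|^2}2\le\kappa_r(R)+\frac{(R+x_{\max})^2}2.$$
Taking the difference of two such expressions gives the value of $B$ stated after Proposition 8.
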